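# Exponential smoothing is a minimax-optimal coordination assistant when there are many slots

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive assistant publishes a congestion forecast for $K$ slots, users best-respond, and the assistant tries again the next day. Geiger et al. (2019) proposed exponential smoothing ("Expodamp") to steer this loop to a self-fulfilling prophecy. We ask: (1) how much faster can any other assistant be, and (2) do simple utility functions make the task easier?

We consider point forecasts and a noise-free continuum of congestion-averse users whose sensitivity to the forecast has a known bound $L$. Let $\rho=L/(1+L)$. Expodamp's total variation error on day $t$ is at most $(1-1/K)\rho^t$. For (1), we prove that every deterministic assistant has worst-case error at least $(1-1/K)^{t+1}\rho^t$, even if it sees each user's choice. For $K\ge3$ and $L\ge1$, randomized assistants need $\Omega(\min\{K,L\}\log(1/\varepsilon))$ days to reach error $\varepsilon$. For (2), we show that as $K\to\infty$ the minimax error on day $t$ tends to exactly $\rho^t$, even for randomized assistants and linear utilities. Acceleration does become possible if congestion has the same slope in every slot.

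A variant of our construction shows that finding an $\varepsilon$-fixed point of an $\ell_1$-contraction of $[0,1]^d$ takes $\Omega(d\log(1/\varepsilon))$ randomized queries. This improves the previous lower bound by a factor $\log d$.

## 1 INTRODUCTION

A published congestion forecast changes the congestion it predicts. Geiger et al. (2019) showed that, under suitable conditions, a forecast that comes true anyway selects an equilibrium of the users' game. Their main algorithm for finding one, Expodamp, moves the forecast $A^t$ a fixed fraction of the way towards the observed outcome $Y^t$:
$$A^{t+1}=A^t+\alpha\,(Y^t-A^t).\tag{1}$$
They analyze this rule for two slots, assuming that the outcome is an affine function of the forecast, and they deploy it in a cafeteria with many time slots.

Rule (1) looks easy to beat. It keeps one vector in memory, never experiments, and builds no model of who switches to which slot. Every trial costs a day, so a faster assistant would be worth a great deal of computation. We show that with many slots there is almost nothing to gain in the worst case.

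**Main goals and contributions:** We want to bound the speed of all assistants (Goal 1) and to see how the bound depends on the users' utilities (Goal 2). We work with congestion-averse users and no noise.

- For every $K$, no deterministic assistant improves Expodamp's worst-case rate by more than a factor $1-1/K$ per day (Theorem 1).
- Randomization gains only a factor $1-o(1)$ in the error on day $t$ if $K\gg t^3$. It gains at most a constant factor in the number of days if $L\ge1$ and $K\ge\max\{3,L\}$ (Theorem 2, Corollary 1).
- In the limit of many slots, Expodamp is exactly optimal already for linear utilities. With a common congestion slope, the dependence of the number of days on $L$ drops to $\sqrt L$, up to logarithms (Theorem 3, Proposition 2).
- The same method gives a stronger lower bound for general $\ell_1$-contractions (Theorem 4).

**Closest related research overview:** Lower bounds for *Euclidean contractions* are known exactly (Park and Ryu, 2022; Jang and Ryu, 2026). They concern deterministic methods, in a dimension that grows with the horizon, and they hide the solution by a rotation. They do not apply here, because a rotated map need not be the response of any population of users.

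In *performative prediction* (Perdomo et al., 2020), Khorsandi et al. (2025) prove lower bounds for retraining on affine combinations of past data. Those bounds cover one class of algorithms and leave a constant factor in the base of the rate.

For *$\ell_1$-nonexpansive maps* of $[0,1]^d$, the best lower bound we know is $\Omega(d\log(1/\varepsilon)/\log d)$, for $\varepsilon$ polynomially small in $1/d$ (Diakonikolas et al., 2026). Section 6 credits the techniques we build on.

## 2 PRELIMINARIES AND SETTING

**Notation:** $\Delta$ is the probability simplex in $\mathbb R^K$ and $e_k$ is the $k$-th unit vector. For a set $S$ of slots, $a(S)=\sum_{k\in S}a_k$. For $a,b\in\Delta$, let $\mathrm{TV}(a,b)=\frac12\|a-b\|_1=\max_S\,(b(S)-a(S))$.

### 2.1 Users and assistants

We start from the large-scale setting of Geiger et al. (2019) and hold its latent state fixed. We assume that users dislike crowds, but not that the aggregate response is affine.

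**Setting 1 (Congestion-averse population).** There are $K\ge2$ slots and a unit mass of user types $i\in(0,1]$, distributed uniformly. Type $i$ has utility $U_i(k,y)$ for slot $k$ at load $y\in[0,1]$. Utilities are measurable in $i$ and non-increasing in $y$.

Given $a\in[0,1]^K$, type $i$ picks a slot maximizing $U_i(k,a_k)$, with ties going to the lowest index. Let $F_k(a)$ be the mass of types that pick $k$. The population has *sensitivity at most $L>0$*, meaning that
$$F_k(a)-F_k(a+se_k)\le Ls\qquad\text{whenever } s\ge0 \text{ and } a,\ a+se_k\in[0,1]^K.$$
We write $\mathcal P(K,L)$ for the set of these populations, and $\rho=L/(1+L)$.

**Definition 1 (Assistant).** An assistant knows $K$ and $L$, but not the population. At each stage $t=0,1,\dots$ it publishes a forecast $A^t\in\Delta$. It then observes the choice of every type, up to a null set, and in particular the outcome $Y^t=F(A^t)$. The forecast may be any measurable function of the past observations and, for a *randomized* assistant, of a random seed.

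Observing individual choices only strengthens our lower bounds. Our upper bounds use $Y^t$ alone.

### 2.2 Objective function

The *loss* of a forecast is $\ell(a)=\mathrm{TV}(a,F(a))$, and we write $\ell^t=\ell(A^t)$. A forecast with zero loss is a *self-fulfilling prophecy*. Under it every user best-responds to the true loads, so the choices form a Nash equilibrium.

For a class $\mathcal C$ of populations, the *minimax loss* is
$$R_t(\mathcal C)=\inf_{\text{randomized assistants}}\ \sup_{\text{populations in }\mathcal C}\ \mathbb E\,\ell^t .$$

## 3 THE SPEED OF PREDICTIVE ASSISTANTS – ANALYSIS

**Goal 1.** Determine how fast an assistant can drive its loss to zero in Setting 1.

### 3.1 Upper bound step

**Proposition 1 (Guarantee for Expodamp).** Every population in $\mathcal P(K,L)$ has a unique self-fulfilling prophecy $a^*$, and $\mathrm{TV}(a,a^*)\le\ell(a)$ for all $a\in\Delta$. Expodamp with $\alpha=1/(1+L)$ and uniform $A^0$ satisfies
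$$\ell^t\le(1-1/K)\,\rho^t\qquad\text{for all }t\ge0 .$$

This follows from a standard contraction argument (Section A.1). Our main results are the converse bounds.

### 3.2 Lower bound step for deterministic assistants

**Theorem 1 (Deterministic Lower Bound).** Let $K\ge2$ and $L>0$. For every deterministic assistant there is a population in $\mathcal P(K,L)$ on which
$$\ell^t\ge(1-1/K)^{t+1}\rho^t\qquad\text{for all }t\ge0 .$$

**Example 1.** Let $K=100$ and $L=10$. Expodamp shrinks its loss by a factor $10/11\approx0.909$ per stage. No deterministic assistant can guarantee a rate below $0.9$, however long it has observed the users.

**Proof idea and interpretation:** All users scan one hidden, infinite list of slots, in which slots may repeat. A user stops at the first entry whose forecast is low enough for her, or else at her personal *home* entry. At the prophecy everybody goes home.

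Once $t$ entries are known, a mass $q^t$ of users has unknown homes, where $q$ is slightly below $\rho$. Any forecast leaves room for at most $q^t/K$ of them in some slot. We make that slot the next entry. All remaining users then stop there or earlier, so their choices reveal nothing about the rest of the list.

Repeated visits to a slot use disjoint ranges of cutoffs. The sensitivity therefore does not accumulate, and a fixed number of slots suffices for all horizons. The proof is in Sections A.2 and A.3.

### 3.3 Lower bound step for randomized assistants

**Theorem 2 (Randomized Lower Bound).** Let $L>0$ and $t\ge0$, and fix a randomized assistant.

- **(a)** Suppose that $\xi:=(t+1)^{3/2}/\sqrt K<1$. On some population in $\mathcal P(K,L)$, with probability at least $1-\xi$,
$$\ell^s\ge(1-\xi)\rho^s\qquad\text{for all }s\le t .$$
- **(b)** Suppose that $K\ge3$. On some population in $\mathcal P(K,L)$, with probability at least $1/2$,
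$$\min_{s\le t}\ell^s\ge\left(\frac{1-2/K}{1+2/L}\right)^{2t+1}.$$

**Corollary 1 (Number of Stages).** Let $K\ge3$, $L\ge1$ and $0<\varepsilon<1$. Suppose that on every population in $\mathcal P(K,L)$ an assistant reaches loss at most $\varepsilon$ by stage $t$ with probability greater than $1/2$. Then
$$t\ge\tfrac1{16}\min\{K,L\}\ln(1/\varepsilon)-\tfrac12 .$$
Expodamp reaches loss at most $\varepsilon$ by stage $\lceil(1+L)\ln(1/\varepsilon)\rceil$.

The proofs, in Sections A.4 and A.5, draw the hidden list at random.

## 4 LINEAR UTILITIES – WHEN ACCELERATION IS POSSIBLE

The populations of Section 3 have step-function utilities, whereas the large-scale setting of Geiger et al. (2019) uses polynomials.

**Goal 2.** Determine whether the lower bound survives for the simplest polynomial utilities.

Call a population *linear* if
$$U_i(k,y)=v_k+w_k\,i-c_k\,y,$$
with $c_k\ge0$ and pairwise distinct $w_k$. Such populations meet the assumptions on utilities in the existence theorem of Geiger et al. (2019, Theorem 2, in its version for $K$ slots).

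Let $\mathcal P_{\rm lin}(K,L)$ be the set of linear populations in $\mathcal P(K,L)$. Let $\mathcal P_{\rm com}(K,L)$ be the subset with the *common slope* $c_1=\dots=c_K=1$. Put
$$\rho_{\rm com}=\frac{\sqrt{1+2L}-1}{\sqrt{1+2L}+1}.$$

**Theorem 3 (Lower Bounds for Linear Utilities).** Let $L>0$, and consider either of two cases:

1. $\mathcal C_K=\mathcal P_{\rm lin}(K,L)$ and $q$ is any number in $(0,\rho)$;
2. $\mathcal C_K=\mathcal P_{\rm com}(K,L)$ and $q=\rho_{\rm com}$.

For every deterministic assistant there is a population in $\mathcal C_K$ on which
$$\ell^t\ge\frac{K-t-2}{K-t+L}\;q^t\qquad\text{for all }t\le K-2 .$$
Moreover, $\liminf_{K\to\infty}R_t(\mathcal C_K)\ge q^t$ for every $t$.

Letting $q\uparrow\rho$ in case 1 and applying Proposition 1 gives the exact value.

**Corollary 2 (Exact Minimax Loss).** For all $L>0$ and $t\ge0$,
$$\lim_{K\to\infty}R_t(\mathcal P_{\rm lin}(K,L))=\lim_{K\to\infty}R_t(\mathcal P(K,L))=\Big(\frac L{1+L}\Big)^t .$$

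With a common slope, a standard momentum method does better than this.

**Proposition 2 (Acceleration under a Common Slope).** There is a deterministic assistant with the following guarantee. On every population in $\mathcal P(K,L)$ of the form $U_i(k,y)=v_{ik}-y$, it reaches loss at most $\varepsilon\in(0,1)$ within $O\big(\sqrt{1+L}\,\log(K(1+L)/\varepsilon)\big)$ stages.

**Proof idea and interpretation:** The proofs are in Section B. The hidden object is now a ranking of the slots. If a slot has a worse rank and a higher forecast than some other slot, nobody takes it. So the ranking can be revealed one slot per stage.

For $K\ge t+L+4$, case 2 gives $\ell^t\ge\rho_{\rm com}^t/2$. Thus, for $L\ge1$ and enough slots, deterministic assistants need $\Omega(\sqrt L\log(1/\varepsilon))$ stages, and the square root in Proposition 2 cannot be improved. In case 1 the slopes decrease geometrically along the ranking, and this removes the entire gain from acceleration.

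## 5 A CONSEQUENCE FOR GENERAL CONTRACTIONS

Letting users contribute signed unit vectors gives hard instances on the whole cube.

**Theorem 4 (Query Lower Bound for $\ell_1$-Contractions).** Let $d\ge1$, $\varepsilon>0$ and $\lambda=6d/(6d+1)$. Consider a randomized algorithm that makes at most $N$ evaluations of a map $T:[0,1]^d\to[0,1]^d$. Suppose that, whenever $T$ is a $\lambda$-contraction in $\ell_1$, it outputs a point $a$ with $\|T(a)-a\|_1\le\varepsilon$ with probability greater than $1/2$. Then
$$N\ge\frac d2\,\log_3\frac1{42\,\varepsilon}.$$

The proof is in Section C. Compared with the case $p=1$ of Diakonikolas et al. (2026, Theorem 3), the bound gains a factor $\log d$ and is nontrivial for every $\varepsilon<1/42$. It also holds at a contraction factor that does not depend on $\varepsilon$.

For this $\lambda$, plain iteration needs $O(d\log(d/\varepsilon))$ evaluations. The bound is therefore tight up to a constant for $\varepsilon\le1/(100d)$.

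## 6 REMARKS AND FURTHER RELATED WORK

**Remarks on our model assumptions:** The forecast is public, the population is fixed, there is no noise, and Expodamp is tuned with a known bound $L$. We make no claim about personalized messages.

Theorems 1 and 2 use the fact that forecasts sum to one. The deterministic part of Theorem 3 does not need this. If announcements may be arbitrary points of $[0,1]^K$, it still gives $\|A^t-Y^t\|_1\ge q^t$ whenever $K\ge t+L+4$ (Section B.1). Theorem 3 also covers probabilistic forecasts scored by their mean, since linear users react only to the mean.

**Few slots:** For $K\ll L$ our upper and lower bounds do not match. If announcements may range over the cube, the algorithm of Haslebacher et al. (2026) for $\ell_1$-contractions reaches loss $\varepsilon$ in $O(K^2\log((1+L)/\varepsilon))$ stages. We leave open whether a dependence linear in $K$ is attainable.

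**Origins of the techniques:** Resisting oracles, and oracles that report the first violated constraint of a nested family, go back to Nemirovski and Yudin (1983). Braun et al. (2017) obtain randomized lower bounds from a hidden string that is revealed a few symbols at a time. Lemma 2 is an argument of this familiar kind.

Case 2 of Theorem 3 realizes the tridiagonal example of Nesterov (2004) by user choices. Proposition 1 uses the link between order preservation and $\ell_1$-nonexpansiveness of Crandall and Tartar (1980). Proposition 2 uses the gradient form of additive random utility demand (McFadden, 1981).

What we add are the populations. They implement such oracles through best responses, and with many slots they lose almost nothing in the sensitivity.

## 7 CONCLUSIONS

For congestion-averse users of known sensitivity, and in the absence of noise, exponential smoothing attains the minimax loss in the limit of many slots. Memory, randomization and individual observations do not improve that limit. A faster assistant needs few slots or further structure in the preferences, such as a common congestion slope.

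# APPENDIX

## A Proofs for Section 3

### A.1 Proposition 1

Expodamp iterates the map $T(a)=\rho a+(1-\rho)F(a)$, which sends $\Delta$ to $\Delta$.

Raise $a_k$ by $s$ within the cube. Users outside slot $k$ keep their choices, and a mass $m\le Ls$ moves from $k$ to other slots. So $T_k$ changes by $\rho s-(1-\rho)m\ge0$, no other coordinate of $T$ decreases, and the changes sum to $\rho s$. Changing one coordinate at a time gives
$$\|T(a)-T(b)\|_1\le\rho\|a-b\|_1 .$$

By Banach's theorem, $T$ has a unique fixed point $a^*\in\Delta$, and $(1-\rho)\|a-a^*\|_1\le\|T(a)-a\|_1$. Since $T(a)-a=(1-\rho)(F(a)-a)$, we obtain $\mathrm{TV}(a,a^*)\le\ell(a)$ and $\ell(T(a))\le\rho\,\ell(a)$. Finally, the uniform vector is within total variation $1-1/K$ of every point of $\Delta$. ∎

### A.2 List populations

Fix $0<q\le\rho$ and a sequence of slots $k_1,k_2,\dots$, with repetitions allowed. Put
$$x_n=(1-q)q^{n-1},\qquad C^n=\sum_{j\le n}x_je_{k_j},\qquad C^0=0 .$$

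The types $i\in(q^n,q^{n-1}]$, of mass $x_n$, have *home* $n(i)=n$. Type $i$ runs the *tests* $j=1,\dots,n(i)-1$ in order. She stops at the first one for which
$$a_{k_j}\le C^j_{k_j}-i/L\tag{2}$$
and takes slot $k_j$. If she stops at no test, she takes slot $k_{n(i)}$.

This is her unique best response under the utility
$$U_i(k,y)=-\min\big\{j\le n(i):\ k_j=k,\ \text{and } j=n(i)\text{ or }y\le C^j_k-i/L\big\},$$
where $\min\emptyset=n(i)+1$. This utility is non-increasing in $y$.

Call $a\in\Delta$ *blocked at $n$* if $a_k\le C^n_k-q^n/L$ for some slot $k$. This property depends only on $a$ and $k_1,\dots,k_n$, and it implies being blocked at $n+1$.

**Lemma 1.** The list population belongs to $\mathcal P(K,L)$. If $a$ is blocked at $n$, then all choices under $a$ are determined by $a$ and $k_1,\dots,k_n$, and $\ell(a)\ge q^n/\rho$.

*Proof.* **Sensitivity.** Test $j$ is run by types in $(0,q^j]$. Write $k=k_j$. Their cutoffs in (2) fill the interval $[C^j_k-q^j/L,\ C^j_k)$ with density $L$.

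The inequality $q\le\rho$ is equivalent to $q^j/L\le x_j$. So this interval lies in $[C^{j-1}_k,C^j_k)$, and different tests of the same slot have disjoint intervals. When $a_k$ rises by $s$, a user can leave $k$ only if one of her cutoffs for $k$ lies in $[a_k,a_k+s)$. Such users have mass at most $Ls$.

**Choices.** Let slot $k$ witness that $a$ is blocked at $n$. Since $a_k\ge0$, we have $C^n_k>0$. So there is a last index $j\le n$ with $k_j=k$, and $C^j_k=C^n_k$.

Every type $i\le q^n$ satisfies (2) at this $j$, and hence stops at a test of index at most $n$. All other types have home at most $n$. So no choice depends on later entries.

**Loss.** Let $S=\{k:a_k<C^n_k\}$. By (2), anyone who stops at a test of index at most $n$ takes a slot in $S$. So $S$ receives all types $i\le q^n$, and also all types with home at most $n$ whose home slot is in $S$. Therefore
$$\ell(a)\ge F(a)(S)-a(S)\ge q^n+C^n(S)-a(S)\ge q^n+q^n/L=q^n/\rho.\qquad∎$$

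### A.3 Theorem 1

Take $q=\rho(1-1/K)$, which is equivalent to $1-q=1/K+q/L$. We choose the list inductively so that $A^t$ is blocked at $t+1$.

Suppose $k_1,\dots,k_t$ have been chosen in this way. By Lemma 1 they determine the observations before stage $t$, and hence $A^t$, whatever the rest of the list is.

The coordinates of $A^t-C^t$ sum to $q^t$. Choose $k=k_{t+1}$ with $A^t_k-C^t_k\le q^t/K$. Then
$$A^t_k-C^{t+1}_k\le q^t\big(1/K-(1-q)\big)=-q^{t+1}/L,$$
so $A^t$ is blocked at $t+1$.

On the resulting population, Lemma 1 gives $\ell^t\ge q^{t+1}/\rho=(1-1/K)^{t+1}\rho^t$ for every $t$. ∎

### A.4 Revealing a random list

**Lemma 2.** Let independent random symbols $\omega_1,\omega_2,\dots$ specify an oracle. Suppose that a property "$a$ is blocked at $n$" satisfies three conditions.

- It depends only on $a$ and $\omega_1,\dots,\omega_n$, and it implies being blocked at $n+1$.
- When it holds, the answer to the query $a$ is determined by $a$ and $\omega_1,\dots,\omega_n$.
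- For every $a$ and every value of $\omega_1,\dots,\omega_n$, the conditional probability that $a$ is not blocked at $n+1$ is at most $p_n$.

Then the following hold for every $t$ and every randomized algorithm with queries $A^0,A^1,\dots$.

1. For some fixed sequence $\omega$, with probability at least $1-\sum_{n=0}^tp_n$, each $A^s$ with $s\le t$ is blocked at $s+1$.
2. If all $p_n\le1/2$, then for some fixed sequence $\omega$, with probability at least $1/2$, all of $A^0,\dots,A^t$ are blocked at $2t+1$.

*Proof.* Fix the algorithm's seed and let $\omega$ be random. Put $r_0=0$. Let $r_{n+1}=r_n+1$ if $A^{r_n}$ is blocked at $n+1$, and $r_{n+1}=r_n$ otherwise.

By induction, all queries before number $r_n$ are blocked at $n$, and both $r_n$ and $A^{r_n}$ are functions of $\omega_1,\dots,\omega_n$. So step $n$ increases the counter with conditional probability at least $1-p_n$.

A union bound gives the probability in the first claim. If all $p_n\le1/2$, then $r_{2t+1}$ stochastically dominates a $\mathrm{Binomial}(2t+1,1/2)$ variable, which is at least $t+1$ with probability $1/2$. This gives the probability in the second claim.

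Both bounds hold for every seed. By Fubini's theorem, each holds over the random seed for some fixed $\omega$. ∎

### A.5 Theorem 2 and Corollary 1

Let $q<\rho$, and draw $k_1,k_2,\dots$ independently and uniformly. We claim that Lemma 2 applies with
$$p_n=\min\left\{\frac{1/K+q/L}{1-q},\ \ \frac{n+1}{K(1-q/\rho)}\right\}.\tag{3}$$
Its first two conditions were established in Section A.2.

For the third, fix $a\in\Delta$ and $k_1,\dots,k_n$. Put $b=a-C^n$ and $w=q^{n+1}/L$, so that $\sum_kb_k=q^n$. If some $b_k\le-w$, then $a$ is certainly blocked at $n+1$. So assume that all $b_k>-w$. If $a$ is not blocked at $n+1$, then
$$b_{k_{n+1}}>x_{n+1}-w=q^n(1-q/\rho).$$

The numbers $b_k+w$ are positive and have mean $q^n(1/K+q/L)$. Markov's inequality at level $x_{n+1}$ gives the first bound in (3).

At most $n$ of the $b_k$ are negative, since $C^n$ has at most $n$ nonzero coordinates. Using $q/L\le1$, we get
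$$\sum_k\max\{b_k,0\}\le q^n+nw\le(n+1)q^n .$$
Markov's inequality for these positive parts gives the second bound.

**Part (a).** Take $q=\rho\,(1-\xi/(t+1))$. By (3),
$$\sum_{n=0}^tp_n\le\frac{(t+1)^3}{K\xi}=\xi .$$
On the event in the first claim of Lemma 2, Lemma 1 gives $\ell^s\ge q^{s+1}/\rho\ge(1-\xi)\rho^s$ for all $s\le t$.

**Part (b).** Take $q=(1-2/K)/(1+2/L)$. The first bound in (3) then equals $1/2$. On the event in the second claim of Lemma 2, Lemma 1 gives $\ell^s\ge q^{2t+1}$ for all $s\le t$.

**Corollary 1.** With $q$ as in part (b), the hypothesis forces $q^{2t+1}\le\varepsilon$. Also
$$\ln\frac1q\le\frac2{K-2}+\frac2L\le\frac8{\min\{K,L\}} .$$
This gives the lower bound. The upper bound follows from Proposition 1 and $\rho\le e^{-1/(1+L)}$. ∎

## B Proofs for Section 4

### B.1 Theorem 3

**The populations.** Fix a shift $\tau\ge0$ and write $u=i+\tau$. Let $k_1,k_2,\dots$ now be a ranking of distinct slots. The slot of rank $j$ has utility $V_j(u,y)$, defined as follows.

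*Case 1.* Slot $K$ is a *fallback* with utility $V_\infty=0$. The other $K-1$ slots are ranked, with
$$V_j(u,y)=\eta^j\Big(\frac uD-y\Big),\qquad D=\frac{q(1-\eta)}{(1-q)(1-\eta q)} .$$
Here $\eta\in(0,1)$ is small enough that $D(1+\eta)/(1-\eta)\le L$. This is possible because the left side tends to $q/(1-q)<L$ as $\eta\to0$. Put $\kappa=(1-\eta)/D$.

*Case 2.* All $K$ slots are ranked, with
$$V_j(u,y)=-y-2ju/L .$$
There is no fallback, and we set $V_\infty=-\infty$. Put $\kappa=2/L$. Note that $q=\rho_{\rm com}$ satisfies $(1-q)^2=2q/L$, and that $q\le\rho$.

In both cases the slots have distinct coefficients of $u$. So under any forecast only finitely many types face a tie, and we ignore them. We use the formula for $V_j$ for every integer $j\ge1$, and we keep the notation $x_j=(1-q)q^{j-1}$.

**Sensitivity.** Write $y_j=a_{k_j}$. For $j<l$, a user prefers rank $j$ to rank $l$ exactly when $u>\theta_{jl}$, where
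$$\theta_{jl}=\frac{D(y_j-\eta^{l-j}y_l)}{1-\eta^{l-j}}\ \ \text{(case 1)},\qquad \theta_{jl}=\frac{L(y_j-y_l)}{2(l-j)}\ \ \text{(case 2)}.$$
In case 1 the fallback is included as $l=\infty$, with $\eta^\infty=0$. Its own forecast affects nobody.

Rank $j$ is chosen by the users with $\max_{l>j}\theta_{jl}<u<\min_{l<j}\theta_{lj}$. As $y_j$ rises, these two endpoints move at speeds at most $D/(1-\eta)$ and $D\eta/(1-\eta)$ in case 1, and at most $L/2$ each in case 2. So the sensitivity is at most $L$.

**Three comparisons.** For $u\ge\tau$:

- **(P1)** If $j<l$ and $y\le y'$, then $V_l(u,y')\le\max\{V_j(u,y),V_\infty\}$.
- **(P2)** If $j<l$, $y\le\kappa\tau$ and $y'\ge0$, then $V_l(u,y')\le V_j(u,y)$.
- **(P3)** If $q^n<u<q^{n-1}$, then $V_n(u,x_n)$ exceeds $V_\infty$ and every $V_j(u,x_j)$ with $j\ne n$.

Property (P1) is immediate in case 2. In case 1 it follows by distinguishing the sign of $u/D-y'$.

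For (P2), in both cases $V_l(u,y')\le V_{j+1}(u,0)=V_j(u,\kappa u)\le V_j(u,y)$.

For (P3), direct computation gives
$$V_j(u,x_j)-V_{j+1}(u,x_{j+1})=\begin{cases}\kappa\,\eta^j(u-q^j)&\text{in case 1},\\ \kappa\,(u-q^j)&\text{in case 2}.\end{cases}$$
So the sequence $V_j(u,x_j)$ increases strictly up to $j=n$ and then decreases strictly. Its limit is $V_\infty$.

**One stage.** Let $a$ be a forecast and put $b=a_{k_{t+1}}$. Suppose that
$$b\le a_{k_l}\ \text{ for all ranks }l>t+1,\qquad\text{or}\qquad b\le\kappa\tau .\tag{4}$$
By (P1) or (P2), nobody chooses a ranked slot of rank above $t+1$. The choices are therefore determined by $a$ and $k_1,\dots,k_{t+1}$.

Let $S=\{k_j:j\le t,\ a_{k_j}\le x_j\}\cup\{k_{t+1}\}$. Consider a user in the *block* $q^n<u<q^{n-1}$. By (P3), the fallback and all slots of rank at most $t$ outside $S$ give her less than $V_n(u,x_n)$. She therefore chooses a slot in $S$ in each of two situations.

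- If $n\le t$ and $k_n\in S$, then slot $k_n$ gives her at least $V_n(u,x_n)$.
- If $n>t$ and $x_n\ge b$, then slot $k_{t+1}$ gives her at least $V_n(u,x_n)$. For $n=t+1$ this is monotonicity in the load. For $n>t+1$ it follows from (P1) and (P3).

Block $n$ has length $x_n$. The blocks with $n>t$ have total length $q^t$. Those with $x_n<b$ have total length at most $b/(1-q)\le(1+L)b$. The shift leaves a length of at most $\tau$ without users. Subtracting $a(S)$ gives
$$F(a)(S)-a(S)\ge q^t-\tau-(L+2)\,b .\tag{5}$$

**Deterministic assistants.** Take $\tau=0$. At stage $t\le K-2$, give rank $t+1$ to a slot with the smallest forecast among those still to be ranked. Then (4) holds however the ranking is completed, so this inductive choice is consistent.

At least $K-t-2$ slots outside $S$ stay empty, and each has forecast at least $b$. Together with (5), this gives
$$\ell^t\ge(K-t-2)\,b\qquad\text{and}\qquad\ell^t\ge q^t-(L+2)\,b .$$
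Eliminating $b$ proves the stated bound.

For announcements in $[0,1]^K$, adding the errors on $S$ and on the empty slots gives $\|A^t-Y^t\|_1\ge q^t+(K-t-L-4)\,b$. This proves the claim made in Section 6.

**Randomized assistants.** Take $\tau=K^{-1/2}$ and a uniformly random ranking, and fix the seed. Call stage $s$ *good* if $A^s_{k_{s+1}}\le\kappa\tau$.

By induction, $k_1,\dots,k_s$ determine whether all stages before $s$ are good, and in that event they determine $A^s$. Given them, $k_{s+1}$ is uniform on at least $K-1-s$ slots. At most $1/(\kappa\tau)$ slots have a forecast above $\kappa\tau$. So the stages $0,\dots,t$ are all good with probability at least
$$1-\frac{t+1}{\kappa\tau(K-1-t)} ,$$
which tends to $1$ as $K\to\infty$.

In that event, (5) gives $\ell^t\ge q^t-\tau-(L+2)\kappa\tau$, which tends to $q^t$. Both estimates are uniform over assistants. Averaging over the seed and fixing a worst ranking completes the proof. ∎

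### B.2 Proposition 2

The function
$$\Phi(a)=\int\Big[\max_k(v_{ik}-a_k)-\max_kv_{ik}\Big]\,di$$
is convex and has $-F(a)$ as a subgradient. By the argument in Section A.1, $F$ is $2L$-Lipschitz in $\ell_1$. So $\Phi$ is continuously differentiable on the cube, with gradient $-F$.

Almost everywhere its Hessian is symmetric and has absolute column sums at most $2L$. Its spectral norm is therefore at most $2L$. Hence $\Psi(a)=\Phi(a)+\frac12\|a\|_2^2$ is $1$-strongly convex with $M$-Lipschitz gradient, where $M=1+2L$. The gradient $a-F(a)$ is observed in one stage and vanishes at $a^*$.

We use the following guarantee for the accelerated projected gradient method (Auslender and Teboulle, 2006; Tseng, 2008). Let $\Psi$ be convex with $M$-Lipschitz gradient on a closed convex set, with minimizer $a^*$. Started at a feasible $z_0$, the method evaluates gradients only at feasible points. After $n$ evaluations it returns a feasible $z$ with
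$$\Psi(z)-\Psi(a^*)\le cM\|z_0-a^*\|_2^2/n^2,$$
where $c$ is an absolute constant.

Apply it on $\Delta$. By strong convexity, $\lceil\sqrt{8cM}\rceil$ stages halve the distance to $a^*$. Since $\ell(a)\le\frac12\sqrt K\,M\|a-a^*\|_2$, it suffices to restart $O(\log(KM/\varepsilon))$ times and publish the result. ∎

## C Proof for Section 5

Translate the cube to $[-\frac12,\frac12]^d$.

**Construction.** Let $k_1,k_2,\dots$ run cyclically through the $d$ coordinates, and let $s_1,s_2,\dots\in\{\pm1\}$ be hidden signs. Put
$$x_j=3^{-\lceil j/d\rceil},\qquad f_n=\sum_{j>n}x_j,\qquad C^n=\sum_{j\le n}s_jx_je_{k_j}.$$
Then $f_0=d/2$, and $d\,x_n/2\le f_n\le3d\,x_n/2$ for $n\ge1$.

Types range over $(0,d/2]$, and those in $(f_n,f_{n-1}]$ have home $n$. Type $i$ stops at the first test $j$ before her home for which
$$s_j\big(a_{k_j}-C^{j-1}_{k_j}\big)<\frac i{3d}.\tag{6}$$
If there is none, she stops at her home. A type that stops at index $j$ contributes the vector $s_je_{k_j}$. Let $F(a)$ be the integral of the contributions, and put $T(a)=\lambda a+(1-\lambda)F(a)$.

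**Cutoffs.** Write $k=k_j$. Test $j$ concerns types $i\le f_j$, for which $i/(3d)\le x_j/2$. Its cutoffs for $a_k$ have density $3d$ and lie between $C^{j-1}_k$ and $C^{j-1}_k+s_jx_j/2$.

Let $J_j=[C^j_k-x_j/2,\ C^j_k+x_j/2]$. This interval meets that range only in an endpoint. Since $x_{j+d}=x_j/3$, it contains both $J_{j+d}$ and the cutoffs of test $j+d$. It follows that all cutoffs for coordinate $k$ lie in $[-\frac12,\frac12]$ and have total density at most $3d$. It also follows that $C^n_k\in J_j$ for all $n\ge j$.

**Contraction.** Raise $a_k$ by $\delta$. Types of mass at most $3d\delta$ change their stopping index. If such a type now stops later, her old contribution was $+e_k$. If she now stops earlier, her new contribution is $-e_k$. In either case the change $w$ in her contribution satisfies
$$\sum_{l\ne k}|w_l|\le-w_k\le2 .$$

So $F_k$ falls by some $\mu\in[0,6d\delta]$, and the other coordinates of $F$ change by at most $\mu$ in total. Since $\lambda=6d(1-\lambda)$, the coordinate $T_k$ changes by $\lambda\delta-(1-\lambda)\mu\ge0$. The whole of $T$ therefore changes by at most $\lambda\delta$ in $\ell_1$. Hence $T$ is a $\lambda$-contraction, and $T_k$ is non-decreasing in $a_k$.

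At $a_k=\frac12$, nobody stops at a test of coordinate $k$ with positive sign. So $F_k\le\sum_{j:k_j=k}x_j=\frac12$, and thus $T_k\le\frac12$. Symmetrically, $T_k\ge-\frac12$ at $a_k=-\frac12$. By monotonicity, $T$ maps the cube into itself.

**Blocked queries.** Call $a$ *blocked at $n$* if $s_j(a_{k_j}-C^{j-1}_{k_j})\le0$ for some $j\le n$. In that case every type $i\le f_n$ stops at a test of index at most $n$. So $T(a)$ is determined by $a$ and $s_1,\dots,s_n$.

Let $\sigma=\operatorname{sign}(C^n-a)$. If a type stops at a test $j\le n$, then (6) and $C^n_{k_j}\in J_j$ give
$$s_j\big(a-C^{j-1}\big)_{k_j}<x_j/2\le s_j\big(C^n-C^{j-1}\big)_{k_j}.$$
So her contribution has inner product $1$ with $\sigma$, which is the largest possible value. All other types contribute their home vectors. Therefore $\langle\sigma,F(a)\rangle\ge f_n+\langle\sigma,C^n\rangle$, and
$$\|T(a)-a\|_1\ge(1-\lambda)\langle\sigma,F(a)-a\rangle\ge(1-\lambda)f_n\ge x_n/14 .\tag{7}$$

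**Counting queries.** Draw the signs independently and uniformly. Given $s_1,\dots,s_n$, any fixed point $a$ of the cube is blocked at $n+1$ with probability at least $1/2$.

Treat the algorithm's output as a final query $A^N$. By the second claim of Lemma 2, there is a sign sequence for which the output is blocked at $2N+1$ with probability at least $1/2$. By (7), success with probability greater than $1/2$ requires $x_{2N+1}\le14\varepsilon$. Hence
$$\frac{2N}d+1\ge\Big\lceil\frac{2N+1}d\Big\rceil\ge\log_3\frac1{14\varepsilon},$$
which is the bound of Theorem 4. ∎
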